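# A Weighted Cauchy–Schwarz Inequality and Recovery of Sparse Signals

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the theorem of Cai, Wang and Xu that constrained $\ell_1$ minimization is stable when $\delta_{k+a}+\sqrt{k/b}\,\theta_{k+a,b}<1$. The proof yields their error constants for arbitrary signals, both types of bounded noise, and a wider range of $a$ and $b$. Earlier proofs decompose the tail of the error into sparse vectors. Here the tail is left whole, and one application of the Cauchy–Schwarz inequality, weighted by the entries of the tail, replaces both the decomposition and the Shifting Inequality. The same step gives short proofs of two sharp recovery conditions of Cai and Zhang.

**Keywords:** $\ell_1$ minimization, Dantzig selector, restricted isometry property, restricted orthogonality, sparse recovery.

## 1 Introduction

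A basic task in compressed sensing is to estimate a vector with few significant entries from fewer measurements than it has coordinates. The observations are

$$y=\Phi\beta+z, \tag{1}$$

where $\Phi\in\mathbb R^{n\times p}$ is known, $\beta\in\mathbb R^p$ is the signal, and $z$ is noise. Given a set $\mathcal B$ containing $z$, one estimates $\beta$ by a solution $\hat\beta$ of

$$(P_{\mathcal B})\qquad \min_{\gamma\in\mathbb R^p}\|\gamma\|_1\quad\text{subject to}\quad y-\Phi\gamma\in\mathcal B. \tag{2}$$

Guarantees for this estimator are commonly expressed through two constants of Candès and Tao [8]. Call a vector *$s$-sparse* if it has at most $s$ nonzero entries. Then $\delta_s$ and, for $s+s'\le p$, $\theta_{s,s'}$ are the least nonnegative numbers such that

$$(1-\delta_s)\|c\|_2^2\le\|\Phi c\|_2^2\le(1+\delta_s)\|c\|_2^2,\qquad
|\langle\Phi c,\Phi c'\rangle|\le\theta_{s,s'}\|c\|_2\|c'\|_2$$

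whenever $c$ is $s$-sparse, $c'$ is $s'$-sparse, and their supports are disjoint. Fractional subscripts are rounded up.

Sufficient conditions for recovering $k$-sparse signals include $\delta_{2k}+\theta_{k,2k}<1$ (Candès and Tao [9]) and $\delta_{1.5k}+\theta_{k,1.5k}<1$ (Cai, Xu and Zhang [4]). Using their Shifting Inequality, Cai, Wang and Xu [2] proved stable recovery under

$$\delta_{k+a}+\sqrt{k/b}\;\theta_{k+a,b}<1 \tag{3}$$

for positive integers $a,b$ with $2a\le b\le4a$. Variants of that inequality appear in [3, 10, 13]. Cai and Zhang later obtained the sharp conditions $\delta_k+\theta_{k,k}<1$ [5] and $\delta_{tk}<\sqrt{(t-1)/t}$ for $t\ge4/3$ [6]; see also Xu and Xu [12]. These arguments express the tail of $\hat\beta-\beta$ as a sum or convex combination of sparse vectors. Most of their work goes into constructing and estimating those vectors.

The present paper proves the theorem of [2] without that step. The tail need only be paired with one vector, and restricted orthogonality directly bounds any $b$ of the relevant entries of that vector. A weighted Cauchy–Schwarz inequality turns this into the required estimate.

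The general statements are Theorems 2 and 3 below, which contain Theorems 2, 3 and 4 of [2]. For Gaussian noise they give the following result, which is Theorem 1 of [2].

**Theorem 1** *In model (1), let $z\sim N(0,\sigma^2I_n)$, let the columns of $\Phi$ have unit length, and let $\beta$ be $k$-sparse. Assume that $\Delta=1-\delta_{1.25k}-\theta_{k,1.25k}>0$. With probability at least $1-1/\sqrt{\pi\log p}$, every $\ell_1$ minimizer $\hat\beta^{DS}$ subject to $\|\Phi^T(y-\Phi\gamma)\|_\infty\le\sigma\sqrt{2\log p}$ obeys*

$$\|\hat\beta^{DS}-\beta\|_2\le\frac{\sqrt{10}}{\Delta}\,\sqrt k\,\sigma\sqrt{2\log p}.$$

*With probability at least $1-1/n$, every $\ell_1$ minimizer $\hat\beta^{\ell_2}$ subject to $\|y-\Phi\gamma\|_2\le\sigma\sqrt{n+2\sqrt{n\log n}}$ obeys*

$$\|\hat\beta^{\ell_2}-\beta\|_2\le\frac{2\sqrt{2(1+\delta_{1.25k})}}{\Delta}\,\sigma\sqrt{n+2\sqrt{n\log n}}.$$

Section 2 fixes notation. Section 3 proves the inequality and applies it, first without noise and then with bounded noise. Section 4 treats Gaussian noise. Section 5 compares the proof with earlier ones and considers conditions on $\delta$ alone. The Appendix verifies two standard tail bounds.

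## 2 Preliminaries

For an index set $S$, let $v_S$ agree with $v$ on $S$ and vanish elsewhere. Write $v_{-\max(k)}$ for $v$ with its $k$ entries of largest magnitude replaced by zero. Ties are broken arbitrarily. By definition, $\delta_s$ and $\theta_{s,s'}=\theta_{s',s}$ are nondecreasing in their subscripts.

Suppose that $z\in\mathcal B$ and that $\hat\beta$ solves (2). Then $\beta$ is feasible, so $\|\hat\beta\|_1\le\|\beta\|_1$. Put $h=\hat\beta-\beta$, label the coordinates so that $|h_1|\ge\dots\ge|h_p|$, and set

$$\tau=\|\beta_{-\max(k)}\|_1,\qquad M=\sum_{i\le k}|h_i|+2\tau.$$

Minimality enters only through the following standard fact (see [7, 9]).

**Lemma 1** $\quad\sum_{i>k}|h_i|\le M$.

*Proof.* Let $T$ index the $k$ entries of $\beta$ of largest magnitude. Then

$$\|\beta_T\|_1+\tau\ge\|\beta+h\|_1\ge\|\beta_T\|_1-\|h_T\|_1+\|h_{T^c}\|_1-\tau,$$

so $\|h_{T^c}\|_1\le\|h_T\|_1+2\tau$. Replacing $T$ by $\{1,\dots,k\}$ can only decrease the left side of this inequality and increase the right. ∎

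## 3 A Weighted Inequality, Exact and Stable Recovery

### 3.1 The Weighted Cauchy–Schwarz Inequality

The next lemma says that, in an inner product, a sufficiently flat vector acts like a $b$-sparse vector of length at most $R$.

**Lemma 2** *Let $g,w\in\mathbb R^d$, let $1\le b\le d$, and let $J$ index the $b$ entries of $g$ of largest magnitude. If $R\ge0$ satisfies*

$$\|w\|_1^2\le bR^2\quad\text{and}\quad\|w\|_1\|w\|_\infty\le R^2, \tag{4}$$

*then $\|w\|_2\le R$ and $|\langle g,w\rangle|\le R\,\|g_J\|_2$.*

*Proof.* The first claim follows from $\|w\|_2^2\le\|w\|_1\|w\|_\infty$. Let $t=\min_{i\in J}g_i^2$, so that $g_i^2-t$ is nonnegative on $J$ and nonpositive elsewhere. By Cauchy–Schwarz with weights $|w_i|$,

$$\langle g,w\rangle^2\le\|w\|_1\sum_i|w_i|\,g_i^2\le\|w\|_1^2\,t+\|w\|_1\|w\|_\infty\sum_{i\in J}(g_i^2-t)\le R^2\sum_{i\in J}g_i^2.\qquad∎$$

### 3.2 Exact Recovery

In the rest of this section and in Section 4, $k,b\ge1$ and $a\ge0$ are integers with

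$$b\le\max(4a,k). \tag{5}$$

As in [2], we take $k+a+b\le p$ so that $\theta_{k+a,b}$ is defined. Write $\delta=\delta_{k+a}$, $\theta=\theta_{k+a,b}$, and

$$D=1-\delta-\sqrt{\frac kb}\,\theta,\qquad\kappa=\sqrt{1+\frac kb},\qquad B=\frac2{\sqrt b}\Big(1+\frac{\kappa\theta}{D}\Big).$$

Condition (3) says that $D>0$.

**Theorem 2** *Assume (3) and (5), and let $z=0$ and $\mathcal B=\{0\}$. Then $\|\hat\beta-\beta\|_2\le B\|\beta_{-\max(k)}\|_1$ for every $\beta\in\mathbb R^p$. In particular, every $k$-sparse signal is recovered exactly.*

*Proof.* Set

$$S=\{1,\dots,k+a\},\quad u=h_S,\quad w=h-u,\quad R=M/\sqrt b,\quad\varepsilon=\|(\Phi^T\Phi h)_S\|_2.$$

Here $\varepsilon=0$, but we retain it for use in the noisy case.

Lemma 1 and the ordering of $h$ give

$$\|w\|_1+a\|w\|_\infty\le M\quad\text{and}\quad k\|w\|_\infty\le M. \tag{6}$$

Thus $\|w\|_1\le M$ and $k\|w\|_1\|w\|_\infty\le M^2$. The arithmetic–geometric mean inequality also gives $4a\|w\|_1\|w\|_\infty\le M^2$. By (5), both conditions in (4) hold.

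Let $g=\Phi^T\Phi u$. For any set $J$ of $b$ indices outside $S$,

$$\|g_J\|_2^2=\langle\Phi u,\Phi g_J\rangle\le\theta\|u\|_2\|g_J\|_2. \tag{7}$$

Lemma 2, applied to the coordinates outside $S$, therefore yields $\|w\|_2\le R$ and $|\langle g,w\rangle|\le\theta R\|u\|_2$. Hence

$$(1-\delta)\|u\|_2^2\le\|\Phi u\|_2^2=\langle\Phi u,\Phi h\rangle-\langle g,w\rangle\le(\varepsilon+\theta R)\|u\|_2.$$

The definition of $M$ gives $R\le\sqrt{k/b}\,\|u\|_2+2\tau/\sqrt b$. It follows that $D\|u\|_2\le\varepsilon+2\theta\tau/\sqrt b$, which is trivially true if $u=0$. By the triangle inequality in the plane,

$$\|h\|_2\le\sqrt{\|u\|_2^2+R^2}\le\kappa\|u\|_2+\frac{2\tau}{\sqrt b}\le\frac{\kappa}{D}\,\varepsilon+B\tau. \tag{8}$$

Setting $\varepsilon=0$ finishes the proof. ∎

**Remark 1** Condition (5) includes the range $2a\le b\le4a$. Since $\kappa\le1+\sqrt{k/b}$, we have $B\le\frac2{\sqrt b}\cdot\frac{1-\delta+\theta}{D}$, which is the constant in [2, Theorem 2]. The choice $a=0$, $b=1$ gives [2, Theorem 3]. The choice $a=0$, $b=k$ gives the condition $\delta_k+\theta_{k,k}<1$ of [5].

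### 3.3 Recovery under Bounded Noise

Let $\hat\beta^{DS}$ and $\hat\beta^{\ell_2}$ solve (2) with $\mathcal B$ equal to

$$\mathcal B_1(\eta)=\{v:\|\Phi^Tv\|_\infty\le\eta\}\quad\text{and}\quad\mathcal B_2(\eta)=\{v:\|v\|_2\le\eta\},$$

respectively. The following is [2, Theorem 4], with identical constants and the wider range (5).

**Theorem 3** *Assume (3) and (5), and put*

$$A=\frac{2\kappa\sqrt{k+a}}{D},\qquad C=\frac{2\kappa\sqrt{1+\delta}}{D}.$$

*Then for every $\beta\in\mathbb R^p$,*

$$\|\hat\beta^{DS}-\beta\|_2\le A\eta+B\|\beta_{-\max(k)}\|_1\qquad\text{if }z\in\mathcal B_1(\eta), \tag{9}$$

$$\|\hat\beta^{\ell_2}-\beta\|_2\le C\eta+B\|\beta_{-\max(k)}\|_1\qquad\text{if }z\in\mathcal B_2(\eta). \tag{10}$$

*Proof.* The derivation of (8) is valid whenever $z\in\mathcal B$, so it suffices to bound $\varepsilon$. The vector $\Phi h=z-(y-\Phi\hat\beta)$ is a difference of two points of $\mathcal B$. In the first case $\|\Phi^T\Phi h\|_\infty\le2\eta$, so $\varepsilon\le2\eta\sqrt{k+a}$. In the second case $\|\Phi h\|_2\le2\eta$. The columns indexed by $S$ form a matrix of operator norm at most $\sqrt{1+\delta}$, so $\varepsilon\le2\eta\sqrt{1+\delta}$. ∎

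## 4 Gaussian Noise

Now let $z\sim N(0,\sigma^2I_n)$, and let the columns of $\Phi$ have unit length. As in [2, 4, 9], this case reduces to bounded noise. Put

$$\eta_1=\sigma\sqrt{2\log p},\qquad\eta_2=\sigma\sqrt{n+2\sqrt{n\log n}}.$$

**Lemma 3** $\quad P\big(z\notin\mathcal B_1(\eta_1)\big)\le1/\sqrt{\pi\log p}\quad$ *and* $\quad P\big(z\notin\mathcal B_2(\eta_2)\big)\le1/n$.

These known estimates [4, 9] are proved in the Appendix. Together with Theorem 3 they give the next result.

**Theorem 4** *Assume (3) and (5). The bound in (9) with $\eta=\eta_1$ holds with probability at least $1-1/\sqrt{\pi\log p}$. The bound in (10) with $\eta=\eta_2$ holds with probability at least $1-1/n$.*

*Proof of Theorem 1.* Apply Theorem 4 with $a=0$ and $b=k$. By monotonicity, $D\ge\Delta$, $A\le\sqrt{8k}/\Delta\le\sqrt{10k}/\Delta$, and $C\le2\sqrt{2(1+\delta_{1.25k})}/\Delta$. ∎

**Remark 2** Lemma 3 of [2], and hence Theorem 5 there, states the first failure probability as $1/(2\sqrt{\pi\log p})$. That figure accounts for only one tail of the normal law, and it is not claimed here. For orthonormal columns the probability that $z\notin\mathcal B_1(\eta_1)$ is $1-(1-q)^p$, where $q\sim1/(p\sqrt{\pi\log p})$. This is asymptotic to $1/\sqrt{\pi\log p}$, so the constant in Lemma 3 above cannot be reduced in general. Theorems 1–4 of [2] are unaffected.

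## 5 Discussions

**Comparison with earlier proofs.** Lemma 1 and the device of pairing $\Phi h$ with $\Phi u$ are standard. The difficulty lies in bounding $\langle\Phi u,\Phi w\rangle$ when $w$ is not sparse. The closest earlier treatments are these.

1. In [2], $w$ is cut into blocks and each block is cut in two. The Shifting Inequality, proved by comparing the coefficients of two quadratic forms, is applied to overlapping triples of pieces. The results are then summed.
2. In [3], each block $x$ of length $b$ is bounded by $\|x\|_2\le\|x\|_1/\sqrt b+\frac{\sqrt b}{4}(\max|x_i|-\min|x_i|)$. This is proved by an extremal argument, and the correction terms are telescoped.
3. In [6, 12], the tail is written as a convex combination of sparse vectors, and the restricted isometry estimates are averaged. This requires a representation theorem, proved in [6] by induction on the size of the support.

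Here the corresponding work consists of the one display proving Lemma 2, together with (6) and (7). No sparse decomposition is constructed. The restriction $b\le4a$ of [2] comes simply from $4xy\le(x+y)^2$.

**Origins of the ingredients.** Observation (7) occurs in the dual certificate construction of Candès and Tao [8, Lemma 2.1], where it is followed by an infinite iteration. The estimates (6) and $\|w\|_2^2\le\|w\|_1\|w\|_\infty$ are used in [3]. Subtracting a threshold from a weighted sum is the classical bathtub principle [11, Theorem 1.14].

Lemma 2 bounds the $b$-support norm of Argyriou, Foygel and Srebro [1]. Their Proposition 3.1 uses a similar threshold on the dual vector and obtains $\sqrt2\,R\|g_J\|_2$ under the weaker hypothesis $\max(\|w\|_2,\|w\|_1/\sqrt b)\le R$. Lemma 2 can also be deduced from the representation in [6, Lemma 1.1]. The contribution here is its direct proof and the resulting derivation of the recovery theorem.

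**Conditions on $\delta$ alone.** In [2], conditions such as $\delta_{2k}<\sqrt6-2$ are deduced from (3). Lemma 2 also gives the sharp condition of [6], which for $m=k$ below reads $\delta_{2k}<1/\sqrt2$. The choice of $S$ in the proof is taken from [6].

**Proposition 1** *Let $m\ge1$ be an integer with $k+m\le p$. Put $\rho=\sqrt{1+k/m}$ and assume $\rho\,\delta_{k+m}<1$. If $z\in\mathcal B$, then*

$$\|\hat\beta-\beta\|_2\le\frac{\rho\,\varepsilon_0+2\tau/\sqrt m}{1-\rho\,\delta_{k+m}},$$

*where $\varepsilon_0=2\eta\sqrt{k+m}$ for $\mathcal B=\mathcal B_1(\eta)$ and $\varepsilon_0=2\eta\sqrt{1+\delta_{k+m}}$ for $\mathcal B=\mathcal B_2(\eta)$.*

*Proof.* If $M=0$ then $h=0$, so assume $M>0$. Put $\lambda=M/m$, and let $a$ count the indices $i>k$ with $|h_i|>\lambda$. By Lemma 1, $b=m-a$ is positive. Define $S,u,w,\varepsilon$ as in the proof of Theorem 2. As in Theorem 3, $\varepsilon\le\varepsilon_0$.

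We have $\|w\|_\infty\le\lambda$ and $\|w\|_1\le M-a\lambda=b\lambda$, so (4) holds with $R=M/\sqrt m$. Apply Lemma 2 outside $S$ to $g=(I-\Phi^T\Phi)u$. Since $|S\cup J|=k+m$, the principal submatrix of $I-\Phi^T\Phi$ on $S\cup J$ has norm at most $\delta_{k+m}$. Thus $\|g_{S\cup J}\|_2\le\delta_{k+m}\|u\|_2$. With $N=\sqrt{\|u\|_2^2+R^2}$, Cauchy–Schwarz gives

$$\|u\|_2^2=\langle\Phi u,\Phi h\rangle+\langle g,h\rangle\le\varepsilon_0\|u\|_2+\|g_S\|_2\|u\|_2+\|g_J\|_2R\le(\varepsilon_0+\delta_{k+m}N)\|u\|_2.$$

As in (8),

$$\|h\|_2\le N\le\rho\|u\|_2+\frac{2\tau}{\sqrt m}\le\rho(\varepsilon_0+\delta_{k+m}N)+\frac{2\tau}{\sqrt m}.$$

Solving for $N$ proves the claim. ∎

## APPENDIX

### A-1 Proof of Lemma 3

Each entry of $\Phi^Tz/\sigma$ is standard normal, and a standard normal variable $Z$ satisfies $P(|Z|>x)\le\sqrt{2/\pi}\,e^{-x^2/2}/x$. Taking $x=\sqrt{2\log p}$ and summing over the $p$ entries proves the first bound.

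The second bound is trivial for $n=1$. For $n\ge2$, put $s=\sqrt{\log n}$, $\lambda=2s/\sqrt n$ and $x=n(1+\lambda)$. The $\chi_n^2$ density

$$f(v)=\frac{(v/2)^{n/2}e^{-v/2}}{v\,\Gamma(n/2)}$$

satisfies $(\log f)'(v)\le-n\lambda/(2x)$ for $v\ge x$. Integrate this bound, then use Stirling's inequality $\Gamma(n/2)\ge\sqrt{4\pi/n}\,(n/(2e))^{n/2}$ and $\log(1+\lambda)\le\lambda-\lambda^2/2+\lambda^3/3$. The result is

$$P(\chi_n^2>x)\le\frac{2xf(x)}{n\lambda}\le\frac{\big((1+\lambda)e^{-\lambda}\big)^{n/2}}{\lambda\sqrt{\pi n}}\le\frac1n\cdot\frac{e^{E}}{2\sqrt\pi\,s},\qquad E=\tfrac43s^3e^{-s^2/2}.$$

Since $s^2e^{-s^2/2}\le2/e$ and $s^3e^{-s^2/2}\le(3/e)^{3/2}$, we have $E\le r$, where $r=\min(s,1.6)\in[0.8,1.6]$. The inequality $e^r\le2\sqrt\pi\,r$ holds at both ends of this interval, and hence throughout it by convexity. Therefore $e^E\le2\sqrt\pi\,s$ and $P(\chi_n^2>x)\le1/n$. ∎
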